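# Wiring Decides How the Sample Complexity of Recurrent Neural Networks Grows with Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once the spectral norm of the recurrent matrix exceeds one, existing generalization bounds for tanh Recurrent Neural Networks (RNNs) require a sample size at least linear in the sequence length $t$. We ask how much of this cost is due to the way the neurons are wired, and answer the question for every wiring graph. With sufficiently large fixed norm bounds and input dimension, we show the following. (1) The fat-shattering dimension has only three possible growth rates, $1$, $\log^2 t$ and $t$, and the spectral radius of the graph decides among them. (2) In the middle case the dimension equals $\Lambda\log^2 t$ up to absolute constants, where $\Lambda$ counts each weight once for every cycle that its signal can pass through in succession. (3) One vanilla neuron has dimension $\Theta(\log^2 t)$, whereas one Minimal Gated Unit (MGU) has dimension $\Omega(t)$.

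## 1 Introduction

An RNN uses the same weights at every position of a sequence, so its parameter count does not grow with the length $t$. Its sample complexity can. Chen, Li and Zhao (2019) bound it through the Lipschitz constant of the output as a function of the weights. When the recurrent matrix has spectral norm above one, this constant is exponential in $t$, and the resulting sample size is linear in $t$.

Their argument gives the same dependence on $t$ for a dense network and for one neuron with a self-loop. Many architectures lie between these extremes. Examples are independently recurrent networks (Li et al., 2018), ring reservoirs (Rodan and Tiňo, 2011) and recurrent cascades (Knorozova and Ronca, 2024). Gradients can explode in all of them. This suggests two questions.

***Q.1) For which wirings is the sample complexity really linear in $t$?***

***Q.2) What is it for the remaining wirings?***

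Earlier work does not decide these questions. Linear recurrences of fixed order have VC dimension logarithmic in $t$ (Dasgupta and Sontag, 1996). Particular sigmoidal architectures have VC dimension at least linear in $t$ (Koiran and Sontag, 1998). Fathollah Pour and Ashtiani (2023) extend that lower bound to the ramp loss, and obtain a logarithmic upper bound by adding noise to the neurons. The norm-based bounds of Zhang et al. (2018) and Cheng et al. (2024) grow at least polynomially in $t$ when the spectral norm exceeds one.

We study the noiseless vanilla model
$$h_s=\tanh(Uh_{s-1}+Wx_s),\qquad h_0=0,\qquad f_t(x_1,\dots,x_t)=Vh_t,$$
with $x_s\in\mathbb R^{d_x}$, $h_s\in\mathbb R^{d_h}$ and $f_t\in\mathbb R^{d_y}$. A *wiring* is a directed graph $G$ on the $d_h$ neurons, with loops allowed. The entry $U_{ij}$ must vanish unless $j\to i$ is an edge. A *cycle* is a simple directed cycle, possibly a loop.

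Let $\varrho(G)$ be the spectral radius of the 0/1 adjacency matrix. By Perron–Frobenius theory, $\varrho(G)=0$ if there is no cycle, $\varrho(G)>1$ if two cycles share a neuron, and $\varrho(G)=1$ otherwise.

**Our Contribution.** Suppose $\varrho(G)\le1$. Let $N_i=d_x+\operatorname{indeg}(i)$ be the number of weights entering neuron $i$. Let $L_i$ be the largest number of cycles met by a directed path starting at $i$. Put
$$\Lambda=\sum_i N_iL_i .$$

**Theorem 1 (informal).** *Fix sufficiently large norm bounds and input dimension. As $t\to\infty$, the fat-shattering dimension of the RNNs wired by $G$ is bounded if $\varrho(G)=0$, of order $\Lambda\log^2t$ if $\varrho(G)=1$, and of order $t$ if $\varrho(G)>1$.*

The main work is in the middle case, where the constants in both directions are absolute. For the upper bound, we approximate the network by a rational function of its weights of quasi-polynomial degree. For the lower bound, we show that each cycle on a path can read, on average, $\Omega(\log^2t)$ further bits from one weight.

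**Comparison with Existing Results.** Table 1 gives some special cases. The Lipschitz constant is exponential in $t$ in every row, so it does not determine the sample complexity.

*Table 1. Fat-shattering dimension as $t\to\infty$, for $d_h=d$, $d_x=2d$ and fixed large norms. The last column follows from the covering lemma of Chen, Li and Zhao (2019), with dependence on the norms omitted.*

| Recurrent matrix | This paper | Covering bound |
|---|---|---|
| Diagonal, or one ring | $\Theta(d^2\log^2t)$ | $O(d^2t)$ |
| $L$ stacked diagonal layers of equal width | $\Theta(d^2L\log^2t)$ | $O(d^2t)$ |
| Bidiagonal or triangular | $\Theta(d^3\log^2t)$ | $O(d^2t)$ |
| Tridiagonal or dense ($d\ge2$) | linear in $t$ | $O(d^2t)$ |

The closest analogue of the rate $\log^2t$ is in parametric shortest paths, where the number of breakpoints is $n^{\Theta(\log n)}$. There, Gusfield's upper bound halves the graph recursively, and the lower bounds of Carstensen and of Mulmuley and Shah use three recursive copies; see Gajjar and Radhakrishnan (2019). We borrow both recursive schemes, but their implementation with a tanh neuron is different. Weighting parameters by the depth that follows them goes back to Bartlett et al. (2019) for feedforward piecewise linear networks. Our linear lower bound adapts the bit extraction method of Koiran and Sontag (1998) to an arbitrary graph.

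**Notations.** Constants $c,C$ and those in $O(\cdot)$ are absolute unless stated otherwise. Those in $O_G(\cdot)$ may depend on $G$. For a scalar class $\mathcal F$, $\mathrm{fat}_\gamma(\mathcal F)$ is the largest $n$ for which there are inputs $X_a$ and thresholds $r_a$, $a\le n$, such that every $\sigma\in\{\pm1\}^n$ has an $f\in\mathcal F$ with $\sigma_a(f(X_a)-r_a)\ge\gamma$ for all $a$. The degree of a rational function is the larger of the degrees of its numerator and denominator. Denominators must not vanish on the set where the function is used.

## 2 Generalization of Vanilla RNNs with a Given Wiring

We use the boundedness assumptions of Chen, Li and Zhao (2019).

**Assumption 1.** Every input satisfies $\|x_s\|_2\le B_x$.

**Assumption 2.** The weights satisfy $\|U\|_2\le B_U$, $\|V\|_2\le B_V$ and $\|W\|_2\le B_W$.

Let $\mathcal F_{G,t}$ be the resulting class and $N$ its number of free weights. Let $H\le d_h$ be the largest number of strongly connected components on a path of $G$. With $B=2+\max\{d_x,d_h,d_y,B_x,B_U,B_V,B_W\}$ and $0<\epsilon\le1/2$, define
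$$\Xi_\epsilon=\log\big(tB\log(2/\epsilon)\big),\qquad \mathsf{Dim}_\epsilon=\big(\Lambda\log(2t)+NH\big)\,\Xi_\epsilon .$$
The margin of an output $y$ on a label $z$ is $\mathcal M=y_z-\max_{j\ne z}y_j$. The empirical ramp risk $\widehat{\mathcal R}_\gamma$ is the sample mean of $\min\{1,(1-\mathcal M/\gamma)_+\}$.

**Theorem 2.** *Let $\varrho(G)\le1$ and $0<\gamma\le1$, and let Assumptions 1 and 2 hold. With probability at least $1-\delta$ over $m$ i.i.d. labeled sequences, every $f_t\in\mathcal F_{G,t}$ satisfies*
$$\mathbb P(f_t\text{ misclassifies})\le\widehat{\mathcal R}_\gamma(f_t)+O\left(\sqrt{\frac{\mathsf{Dim}_{\gamma/(4m)}+\log(1/\delta)}{m}}\right).$$
*For scalar outputs, $\mathrm{fat}_\gamma(\mathcal F_{G,t})=O(\mathsf{Dim}_{\gamma/2})$.*

The norms enter through one logarithm and the margin through two. For the lower bounds we need enough input coordinates to give each neuron its own bias.

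**Assumption 3.** We have $d_y=1$ and $d_x\ge2d_h$, and the four norm bounds are at least $100d_h$.

**Theorem 3.** *Fix $G$, a margin $0<\gamma\le1/2$, and dimensions and norm bounds satisfying Assumptions 1–3.*

**(I)** *If $\varrho(G)=0$, then $\mathrm{fat}_\gamma(\mathcal F_{G,t})$ is bounded in $t$.*

**(II)** *If $\varrho(G)=1$, then for all sufficiently large $t$,*
$$c\,\Lambda\log^2t\le\mathrm{fat}_\gamma(\mathcal F_{G,t})\le C\,\Lambda\log^2t .$$

**(III)** *If $\varrho(G)>1$, then $\lfloor(t-1)/d_h^2\rfloor\le\mathrm{fat}_\gamma(\mathcal F_{G,t})\le C't$, with $C'$ independent of $t$.*

**Remark.** Our shattered sets all have thresholds zero. By the usual random-labeling argument, the lower bounds therefore apply to the sample size of every learner, even on data that some network separates with margin $1/2$.

## 3 Proof of the Upper Bounds

This section gives the structure of the proof, and Appendix A proves the lemmas. We first show that a long scalar recurrence has a short description. We then merge descriptions along a balanced binary tree. Finally, we count sign patterns.

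A composition of tanh steps can be very steep, but its inverse is injective and holomorphic on a large complex domain. This viewpoint comes from the Epstein class in one-dimensional dynamics (de Melo and van Strien, 1993).

**Definition.** Let $\mathbb D$ be the open unit disc. The class $\mathcal P_K$ consists of the increasing bijections $g$ of $[-1,1]$ that satisfy $e^{-K}\le g'\le e^K$ on $(-1,1)$ and extend from there to injective holomorphic maps $\mathbb D\to\mathbb D$.

**Lemma 1.** *Let $A\ge K\ge1$. There are $O(A^2)$ nodes $\zeta_j\in(-1,1)$ and real rational functions $E,E^*$ of degree $O(A^2)$ with the following property. Let $g\in\mathcal P_K$ and $x\in[-1,1]$. If real numbers $\tilde x,\tilde g_j$ are within $e^{-CA}$ of $x,g(\zeta_j)$, then $E(\tilde x,\tilde g)$ and $E^*(\tilde x,\tilde g)$ are within $e^{-A}$ of $g(x)$ and $g^{-1}(x)$, respectively.*

Merging two blocks of time therefore multiplies the degree by a polynomial factor and the required number of digits by a constant.

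**Lemma 2.** *Let $M\ge2$, $h_0=0$ and $h_s=\tanh(u_sh_{s-1}+b_s)$. On the set where $e^{-M}\le|u_s|\le M$ and $|b_s|\le M$ for all $s$, the value $h_t$ is within $e^{-M}$ of a rational function of $(u_s,b_s)_{s\le t}$ of degree at most $(tM)^{C\log(2t)}$.*

If $\varrho(G)\le1$, every strongly connected component is a cycle or a single neuron without a loop. We can then apply Lemma 2 to one component at a time.

**Lemma 3.** *Let $\varrho(G)\le1$. There are maps $\tilde f_\theta$, indexed by a subset of $\mathbb R^N$, such that every $f_t\in\mathcal F_{G,t}$ is uniformly within $\epsilon$ of some $\tilde f_\theta$ in each coordinate. For each input, the coordinates of $\tilde f_\theta$ are rational in $\theta$, of degree at most $D_j\ge1$ in $\theta_j$, where $\sum_j\log D_j=O(\mathsf{Dim}_\epsilon)$.*

We count sign patterns as in Goldberg and Jerrum (1995), but keep the degrees separate. Multi-degree bounds of this kind are known (Basu and Rizzie, 2018). We include a short proof of the one we need.

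**Lemma 4.** *Let $P_1,\dots,P_s$ be polynomials on $\mathbb R^N$ of degree at most $D_j\ge1$ in the $j$-th variable. The vector $(\mathbf 1\{P_a>0\})_{a\le s}$ takes at most $(C(s+N))^N\prod_jD_j$ values.*

**Proof of Theorem 2.** Take $\epsilon=\gamma/(4m)$. Approximation changes a margin by at most $2\epsilon$, so
$$\mathbf 1\{\mathcal M(f_t)\le0\}\le\mathbf 1\{\mathcal M(\tilde f_\theta)\le2\epsilon\}\le\min\{1,(1-\mathcal M(f_t)/\gamma)_+\}+1/m .$$
On each example, the middle indicator is determined by the positivity of fewer than $d_y$ polynomials of degree at most $4D_j$ in $\theta_j$. If these indicators shatter $n$ examples, Lemma 4 gives
$$2^n\le(C(nd_y+N))^N\prod_jD_j .$$
Hence $n=O(\mathsf{Dim}_\epsilon)$, and the VC inequality gives the risk bound.

For scalar outputs take $\epsilon=\gamma/2$. A set that is $\gamma$-shattered by $\mathcal F_{G,t}$ is shattered by the approximants with the same thresholds, and the same count applies. ∎

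**Upper bounds in Theorem 3.** Case (II) follows from Theorem 2. For fixed dimensions and norms, the covering lemma of Chen, Li and Zhao (2019) gives a uniform $\gamma/2$-cover of size at most $2^{C't}$. Networks realizing different patterns on a shattered set need different centers, which proves the bound in (III). In case (I), the output depends only on the last $d_h$ inputs, so the dimension is finite and constant for $t\ge d_h$. ∎

## 4 Matching Lower Bounds

Let $k$ be a large integer, and put
$$\lambda=k^{-4},\qquad\eta=k^{-6},\qquad\rho_0=e^{-k^2}.$$
By choosing its biases, we can make a neuron with self-weight $2$ apply any sequence of the maps
$$T_c(v)=2\big(\tanh(v+c)-\tanh c\big),\qquad|c|\le2 .$$
Our first lemma uses these maps to amplify different scales by different amounts.

**Lemma 5.** *Let $S:\mathbb R\to[-1,1]$ be nondecreasing and $2\lambda$-Lipschitz. There is a composition $\phi$ of $O(k^{12})$ maps $T_c$, each preserving $[0,\eta]$, such that for $\rho_0^2\le v\le\rho_0$,*
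$$\log\frac{\phi(v)}v=S(\log v)+O(\lambda),\qquad\log\phi'(v)=S(\log v)+O(\lambda),\qquad\frac{\phi''(v)}{\phi'(v)}=O(1/v).$$

Call such a $\phi$ a *gain map*. The *mirror* of a map $F$ is $\bar F(v)=-F(-v)$. A *program* $F(v,\theta)$ is a composition of gain maps, their mirrors, and *calls* $v\mapsto v\pm\theta$.

Every program is increasing in $v$, but it can oscillate in $\theta$. Three copies of a program suffice to multiply its number of oscillations by $\Omega(k)$. Repeating this $\Omega(\log k)$ times gives the next lemma.

**Lemma 6.** *There are programs $F,R_1,\dots,R_\nu$ with at most $2k$ factors each, where $\nu\ge c\log^2k$, and a number $\rho\in[\rho_0e^{-3k\log k},\rho_0]$ with the following property. For every $\sigma\in\{\pm1\}^\nu$ there is an interval $I_\sigma\subset[0,\rho_0]$ such that*
$$F(0,I_\sigma)=[0,\rho],\qquad\rho\le\sigma_bR_b(0,\theta)\le\rho_0\quad(\theta\in I_\sigma,\ b\le\nu).$$
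*In these evaluations, all values between factors are $O(\rho_0)$. Gain maps are applied only in $[\rho,\rho_0/2]$, and their mirrors only in $[-\rho_0/2,-\rho]$.*

The programs $R_b$ read $\nu$ bits of $\theta$. The map $\Psi(\theta)=\rho_0F(0,\theta)/\rho$ sends every $I_\sigma$ onto $[0,\rho_0]$, so it produces a fresh parameter for the next cycle. Call $\theta$ *$A$-admissible* if $\theta,\Psi\theta,\dots,\Psi^{A-1}\theta$ all lie in $\bigcup_\sigma I_\sigma$.

**Lemma 7.** *Let $\varrho(G)=1$, let Assumption 3 hold, let $k$ be large in terms of $G$ and $d_x$, and let $t\ge k^{15}$. There are integers $A_i\ge0$ with $\sum_iA_i\ge\frac12\sum_iL_i$, and input sequences $X_{ijab}$ indexed by $i\le d_h$, $j\le d_x-d_h$, $1\le a\le A_i$ and $b\le\nu$, with the following property. For every array of $A_i$-admissible numbers $\theta_{ij}$, some $f_t\in\mathcal F_{G,t}$ satisfies*
$$f_t(X_{ijab})\cdot\operatorname{sgn}R_b(0,\Psi^{a-1}\theta_{ij})\ge1/2\qquad\text{for all }i,j,a,b .$$

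**Lower bound in Theorem 3(II).** Take $k=\lfloor t^{1/15}\rfloor$. For each $(i,j)$, a labeling of the inputs $X_{ijab}$ specifies a sequence of $A_i$ intervals $I_\sigma$. Since $\Psi(I_\sigma)=[0,\rho_0]$, we can choose preimages backwards to find a $\theta_{ij}$ whose orbit visits these intervals in order. Lemma 7 realizes the labeling. As $d_x-d_h\ge N_i/3$, the number of shattered inputs is at least $\Lambda\nu/6\ge c\Lambda\log^2t$. ∎

Appendix B proves the three lemmas and the lower bound in case (III).

## 5 Extensions to MGU and Conv RNNs

A gate gives the state a second route to its next value. A scalar MGU computes
$$r_s=\operatorname{sigmoid}(U_rh_{s-1}+W_rx_s),\qquad h_s=(1-r_s)h_{s-1}+r_s\tanh(U_hr_sh_{s-1}+W_hx_s).$$

**Theorem 4.** *Scalar MGUs with $d_x=3$, output $h_t$, and weights and inputs of norm at most $100$ have $\mathrm{fat}_{1/2}\ge\lfloor t/2\rfloor$.*

Under the same bounds, one vanilla neuron has dimension $\Theta(\log^2t)$ by Theorem 3.

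Next consider the Conv RNNs of Chen, Li and Zhao (2019), with state dimension $d$ and filters of width $w\le d$. After averaging over channels, $U,W,V$ are linear functions of $3w$ parameters. If all zero padding is on one side, then $U$ is triangular Toeplitz.

**Theorem 5.** *For such Conv RNNs with tanh activation and linear output, Theorem 2 holds with $\mathsf{Dim}_\epsilon=wd\log(2t)\,\Xi_\epsilon$. The filters need not be orthogonal or normalized.*

Both proofs are in Appendix C.

## 6 Discussions and Open Problems

**(I) Zero margin.** Theorem 2 still gives $O(\log^2t)$ for a fixed architecture at margin $e^{-\mathrm{poly}(t)}$. It does not bound the VC dimension itself. Is that dimension also $\Theta(\log^2t)$ for one tanh neuron?

**(II) Few inputs.** Our lower bounds use an independent bias for each neuron. We do not know whether the classification persists with scalar inputs.

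**(III) Constants.** The lower bound in case (II) is asymptotic, and its constant is small. In case (III), we have not determined how the coefficient of $t$ depends on the graph.

## A Proofs in Section 3

### A.1 Proof of Lemma 1

*Interpolation.* The function $\tanh$ maps the strip $|\operatorname{Im}s|<\pi/4$ conformally onto $\mathbb D$. Let
$$\mathcal Q=\{s:|\operatorname{Re}s|\le5A,\ |\operatorname{Im}s|\le1/2\}.$$
On $\tanh\mathcal Q$ we have $1-|z|\ge ce^{-10A}$. We use exponentially clustered nodes, as in Newman (1964). Put $n=\lceil C_1A\rceil$ and $\zeta_j=\tanh(j/n)$ for $|j|\le6An$, and define
$$\mathcal B(z)=\prod_j\frac{z-\zeta_j}{1-\zeta_jz},\qquad\ell_j(z)=\frac{\mathcal B(z)}{\mathcal B'(\zeta_j)(z-\zeta_j)} .$$
Then $\mathcal B(\tanh s)=\prod_j\tanh(s-j/n)$. For $s\in\mathcal Q$, every factor has modulus below $1$, and at least $n$ factors have $|\operatorname{Re}s-j/n|\le1$. Thus $|\mathcal B|\le e^{-cn}$ on $\tanh\mathcal Q$. Also
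$$|\mathcal B'(\zeta_j)|\ge\prod_{i\ge1}\tanh^2(i/n)\ge\exp\Big(2n\int_0^\infty\log\tanh s\,ds\Big)\ge e^{-3n},$$
so $|\ell_j(z)|\le e^{3n}/(1-|z|)$.

Apply the residue theorem to $g(w)/(\mathcal B(w)(w-z))$ on circles tending to the unit circle. This gives
$$\Big|g(z)-\sum_jg(\zeta_j)\ell_j(z)\Big|\le\frac{|\mathcal B(z)|}{1-|z|} .$$
Let $\hat g=\sum_j\tilde g_j\ell_j$. Given any constant $C_0$, we can take first $C_1$ and then the constant $C$ of the lemma so large that
$$|\hat g-g|\le e^{-C_0A}\quad\text{on }\tanh\mathcal Q.\tag{1}$$

*Evaluation.* Let $r=1-e^{-5A}$. Replacing $x$ by $rx$ moves $g(x)$ and $g^{-1}(x)$ by at most $e^{-4A}$. Both $rx$ and $g^{-1}(rx)$ are at least $e^{-6A}$ away from $\pm1$, so they lie in $\tanh[-4A,4A]$. By (1), $E=\hat g(r\tilde x)$ has the required accuracy, and its degree is $O(A^2)$.

*Inversion.* Put $q=g\circ\tanh$. Let $\Gamma$ be the boundary of the rectangle $|\operatorname{Re}s|\le4A+\frac14$, $|\operatorname{Im}s|\le\frac14$. Since $q$ is injective,
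$$g^{-1}(rx)=\frac1{2\pi i}\oint_\Gamma\tanh(s)\,\frac{q'(s)}{q(s)-rx}\,ds .$$
If $s$ is within $1/8$ of $\Gamma$, then $q$ omits $rx$ on the open disc of radius $1/8$ about $s$. Koebe's quarter theorem gives $|q(s)-rx|\ge|q'(s)|/32$. The integrand is therefore holomorphic and bounded by $32$ in this neighborhood of $\Gamma$.

Cut $\Gamma$ into $O(A)$ segments of length at most $1/8$, and use Gauss quadrature with $O(A)$ nodes on each. Taylor expansion at the midpoints shows that the total error can be made at most $e^{-4A}$. The quadrature weights have total modulus $O(A)$.

By Koebe's distortion theorem, $|q'(s)|\ge c\,q'(\operatorname{Re}s)\ge ce^{-9A}$ on $\Gamma$. All denominators in the quadrature sum thus have modulus at least $ce^{-9A}$. By (1) and Cauchy's estimate for the derivative, replacing $q,x$ by $\hat g\circ\tanh,\tilde x$ changes the sum by at most $e^{-4A}$ when $C_0$ is large.

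The new sum consists of $O(A^2)$ ratios of complex linear forms in $(\tilde x,\tilde g)$. Let $E^*$ be its real part. ∎

### A.2 Proof of Lemma 2

We repeatedly use the following fact. Substituting $n$ rational functions of degree at most $D$ into one of degree $D'$ gives degree at most $nD'D$. This also holds when $D$ and the resulting degree are measured in a single variable.

For a block $J$ of consecutive times, let $\Phi_J$ be the composition of its steps $h\mapsto\tanh(u_sh+b_s)$. Let $\alpha_J$ be the affine map that agrees with $\Phi_J$ at $\pm1$, and put $g_J=\Phi_J^{-1}\circ\alpha_J$. Set $K=10tM$.

*We claim that $g_J\in\mathcal P_K$.* On $[-1,1]$, the derivative of each step has modulus in $[e^{-5M},e^M]$. This gives the bounds on $g_J'$, and also $|\alpha_J'|\ge e^{-K}$.

Let $\Omega=(\mathbb C\setminus\mathbb R)\cup(-1,1)$. Each inverse step $y\mapsto(\operatorname{artanh}y-b_s)/u_s$ is injective and holomorphic on $\Omega$, and sends nonreal points to nonreal points. Hence $g_J$ extends to an injective holomorphic map $\Omega\to\Omega$ that preserves $(-1,1)$.

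Under $\operatorname{artanh}$, the sets $\Omega$ and $\mathbb D$ become the strips of half-widths $\pi/2$ and $\pi/4$. So $\mathbb D$ is the set of points within a fixed hyperbolic distance of $(-1,1)$ in $\Omega$. The Schwarz–Pick lemma gives $g_J(\mathbb D)\subset\mathbb D$, proving the claim.

The *data* of $J$ are $\Phi_J(\pm1)$ and the values $g_J(\zeta)$ for fixed $\zeta\in[-1,1]$, viewed as functions of the $u_s$ and $b_s$. For $A\ge K$, let $D_l(A)$ be the least degree that suffices to approximate each datum of each block of length at most $2^l$ within $e^{-A}$.

If $J$ consists of block $1$ followed by block $2$, then
$$\Phi_J(\pm1)=\alpha_2\big(g_2^{-1}(\Phi_1(\pm1))\big),\qquad g_J=g_1\circ\alpha_1^{-1}\circ g_2\circ\alpha_2^{-1}\circ\alpha_J .$$
These formulas use seven successive operations, and all exact arguments lie in $[-1,1]$. Each operation can be performed to accuracy $e^{-A}$ by a rational function of degree $O(A^2)$, given its argument and $O(A^2)$ previously computed data to accuracy $e^{-CA}$. For $g_1$ and $g_2^{\pm1}$ this is Lemma 1. For the affine maps it follows from the lower bound on their slopes. After enlarging $C$,
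$$D_{l+1}(A)\le A^CD_l(CA).$$

For a single step, apply Lemma 1 to the fixed function $\zeta\mapsto\operatorname{artanh}(\zeta\tanh2M)/(2M)$, which lies in $\mathcal P_K$ by the same argument. This approximates $\tanh$ on $[-2M,2M]$ and its inverse. Division by $u_s$ multiplies errors by at most $e^M$. Hence $D_0(A)\le A^C$.

It follows that $D_l(A)\le(C^lA)^{C(l+1)}$. Take $l=\lceil\log_2t\rceil$ and $A=CK$, and evaluate $h_t=\alpha_J(g_J^{-1}(0))$ for the full block. ∎

### A.3 Proof of Lemma 3

Take $M=(tB\log(2/\epsilon))^C$, so that $\log M=O(\Xi_\epsilon)$. Move each weight on a cycle by at most $e^{-M}$ so that its modulus is at least $e^{-M}$. This changes the output by at most $B^{O(t)}e^{-M}$. Let $\theta$ be the resulting weight vector.

Process the components in topological order. If neuron $i$ lies on a cycle and $i^-$ precedes it there, then
$$h_{s,i}=\tanh(U_{ii^-}h_{s-1,i^-}+b_{s,i}),$$
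where $b_{s,i}$ involves only the input and earlier components. Following the cycle backwards expresses $h_{s,i}$ as a scalar recurrence of length $s$. A neuron on no cycle is a recurrence of length one, with dummy weight $u_1=1$. In both cases, substitute the earlier approximants into the rational function of Lemma 2.

The exact scalar recurrence is $B^{O(t)}$-Lipschitz in the earlier states. Each component thus multiplies the error by $B^{O(t)}$ and adds $e^{-M}$. The final error is $B^{O(td_h)}e^{-M}\le\epsilon$, and the approximate biases stay in $[-M,M]$.

A weight entering neuron $i$ occurs only in components reachable from $i$. Along a path of components, $\log(1+\text{degree in this weight})$ grows by $O(\Xi_\epsilon\log(2t))$ at a cycle. It grows by $O(\Xi_\epsilon)$ at any other component and at the output. This weight therefore has
$$\log D_j=O\big((L_i\log(2t)+H)\,\Xi_\epsilon\big).$$
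Entries of $V$ have $\log D_j=O(\Xi_\epsilon)$. Summing over the weights proves the lemma. ∎

### A.4 Proof of Lemma 4

We use Warren's theorem (1968): for $s'\ge N$ polynomials of degree at most $D$ on $\mathbb R^N$, the complement of the union of their zero sets has at most $(CDs'/N)^N$ connected components.

Choose one witness for each pattern. Subtract a small positive constant from every $P_a$, so that the witnesses keep their patterns and lie on no zero set. Rescale so that all witnesses lie in $(-1,1)^N$, and append the $2N$ polynomials $1\pm\theta_j$.

Let $D_*=\max_jD_j$. Substitute for $\theta_j$ the Chebyshev polynomial of degree $e_j=\lceil D_*/D_j\rceil$ in a new variable. All total degrees are now at most $2ND_*$.

There are $\prod_je_j$ open boxes, each mapped onto $(-1,1)^N$ by the substitution. They are separated by the zero sets of the appended polynomials. Every pattern thus accounts for at least $\prod_je_j$ components. Dividing Warren's bound by this number gives the claim. ∎

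## B Proofs in Section 4

### B.1 Proof of Lemma 5

The ratio $T_c(\eta)/\eta$ is the mean of $2\operatorname{sech}^2$ over $[c,c+\eta]$. So some $c$ within $\eta$ of $\operatorname{arccosh}\sqrt2$ satisfies $T_c(\eta)=\eta$. Both $T_c$ and $T_{-c-\eta}$ then preserve $[0,\eta]$.

Use the coordinate $\xi=\log(v/(\eta-v))$. By the identity $\tanh a-\tanh b=\sinh(a-b)/(\cosh a\cosh b)$, the two maps become
$$\xi\mapsto\xi+\psi(\xi)\pm\tau,\qquad\tau=\log\frac{\cosh(c+\eta)}{\cosh c}\asymp\eta .$$
Here $\psi(\xi)=\chi(v)-\chi(\eta-v)$ and $\chi(x)=\log(\sinh x/x)$. Put $\mu=2\chi(\eta)\asymp\eta^2$. We have $0\le\chi'(x)\le x/3$, $\chi''=O(1)$ and $dv/d\xi\le\eta e^{-|\xi|}$, so
$$\psi(\xi)=\mu\big(\mathbf 1\{\xi>0\}-\tfrac12\big)+O(\mu e^{-|\xi|}),\qquad0\le\psi'(\xi)=O(\mu e^{-|\xi|}),\qquad\psi''=O(\mu).\tag{2}$$

Encode a sequence of these maps by a walk $p_0=0,p_1,\dots,p_n$ with steps $\pm\tau$. The successive images of $\xi$ are
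$$\xi_i=\xi-p_i+\sum_{l<i}\psi(\xi_l).$$
Let $\tilde S(\xi)=S(\xi+\log\eta)$ and $J=2k^2$. The walk first travels to $-J$. On the way, it oscillates near each integer $j\in[-J,-1]$ for
$$n_j=\big(\tilde S(j+1)-\tilde S(j)\big)/\mu+O(1)$$
steps. It then travels to within $\tau$ of $-\frac12(\tilde S(0)+\tilde S(-J))$.

Travel takes $O(J/\tau)$ steps. These contribute $O(J\eta)=O(\lambda)$ to the sums of $\psi$ and of $\psi'$. The total length is $n=O(1/\mu)=O(k^{12})$, so $\xi_i=\xi-p_i+O(1)$ throughout. Since $\mu n_j=O(\lambda)$, (2) gives, for $-J\le\xi\le0$,
$$\sum_{i<n}\psi(\xi_i)=\sum_j\mu n_j\big(\mathbf 1\{j<\xi\}-\tfrac12\big)+O(\lambda)=\tilde S(\xi)+p_n+O(\lambda).$$
In the same way, $\sum_i\psi'(\xi_i)=O(\lambda)$. The map $Z(\xi)=\xi_n$ therefore satisfies
$$Z(\xi)=\xi+\tilde S(\xi)+O(\lambda),\qquad\log Z'=O(\lambda),\qquad Z''/Z'=O(n\mu)=O(1).$$

For $v$ in the stated range we have $\xi\in[-J,0]$, and both $v/\eta$ and $\phi(v)/\eta$ are $O(\lambda)$. This gives the first estimate. The other two follow from
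$$\phi'(v)=Z'(\xi)\,\frac{\phi(v)(\eta-\phi(v))}{v(\eta-v)}$$
and its logarithmic derivative. ∎

### B.2 Proof of Lemma 6

Let $\ell=\lfloor\log_4k\rfloor$ and $\rho_i=\rho_0e^{-3ik}$. We construct programs $F_0,\dots,F_\ell$. At level $i$, write $Y(\theta)=F_i(0,\theta)$ and $a(\theta)=\partial_vF_i(0,\theta)$. A compact interval $I$ is an *$i$-branch* if

1. $Y(I)=[0,\rho_i]$;
2. $|\log a|\le3\cdot4^ik^{-3}$ on $I$;
3. $|\partial_v\log\partial_vF_i(v,\theta)|\le\lambda/\rho_i$ for $\theta\in I$ and $|v|\le2\rho_i$.

For $F_0(v,\theta)=v+\theta$, the interval $[0,\rho_0]$ is a $0$-branch.

*The recursive step.* Let $i<\ell$ and $\xi_*=\log\rho_i-2k$. Let $\omega:\mathbb R\to[-Q,Q]$ be $1$-Lipschitz, where the constant $Q$ is fixed below. Lemma 5 gives gain maps $\phi_1,\phi_2$ for
$$S_1(\xi)=-\log2+\lambda(\xi-\xi_*),\qquad S_2(\xi)=\log2+\lambda\big(\xi-\xi_*+\omega(\xi)\big).$$
Both are clipped to $[-1,1]$, which has no effect on $[-2k^2,-k^2]$. Composing in $v$, define
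$$F_i^\omega=F_i\circ\bar\phi_2\circ\bar F_i\circ\phi_1\circ F_i .$$

Take $\theta$ in an $i$-branch with $\xi:=\log Y(\theta)\in[\xi_*,\xi_*+k]$. Take $|v|\le2\rho_{i+1}$, so that $|v|\le2e^{-k}Y$. Put $z=ae^{\lambda(\xi-\xi_*)}$. Condition 2 gives $z=1+O(\sqrt\lambda)$. Condition 3 gives $F_i(v')=Y+av'(1+O(\lambda))$ for $|v'|\le2\rho_i$, and the same formula with $-Y$ for $\bar F_i$.

Up to factors $1+O(\lambda)$, the first four intermediate values of $F_i^\omega(v,\theta)$ are therefore
$$Y,\qquad\frac z{2a}Y,\qquad-\Big(1-\frac z2\Big)Y,\qquad-\frac{z(2-z)}a\,e^{\lambda\omega(\xi)}\,Y .$$
For the fourth value we used that $S_2$ changes by $O(\lambda)$ when its argument changes by $O(1)$. Now $z(2-z)=1-(1-z)^2=1+O(\lambda)$, so the uncertainty in $a$ cancels to first order. We obtain
$$F_i^\omega(0,\theta)=-\lambda Y\big(\omega(\xi)+O(1)\big).\tag{3}$$
Once $\lambda Q^2\le1$, the constant in (3) does not depend on $Q$. Fix $Q$ to exceed it by $1$. Wherever $\omega(\xi)=\pm Q$, the value (3) has sign $\mp$ and modulus in $[\rho_{i+1},\rho_0]$.

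The chain rule gives
$$|\log\partial_vF_i^\omega(0,\theta)|\le3|\log a|+2\lambda k+O(\lambda)\le3\cdot4^{i+1}k^{-3}.$$
All five factors have derivative $O(1)$, so we also have
$$|\partial_v\log\partial_vF_i^\omega|=O(\lambda/\rho_i+1/Y)\le\lambda/\rho_{i+1}.$$
Thus $F_i^\omega$ satisfies conditions 2 and 3 of level $i+1$ at these $\theta$.

*Branching.* Let $r$ be the largest integer with $4Q2^r\le k$. For $0\le j<2^r$, call $\xi_*+[4Qj,4Qj+2Q]$ the $j$-th *slot*. Let $\omega_0$ rise linearly from $-Q$ to $Q$ across each slot and fall between slots. For $1\le b\le r$, let $\omega_b$ equal $\pm Q$ on slot $j$ according to the $b$-th binary digit of $j$, and interpolate linearly. Set $F_{i+1}=F_i^{\omega_0}$.

If the continuous image of an interval contains a compact interval, then some compact subinterval maps exactly onto it. So each $i$-branch has, for every $j$, a subinterval that $\log Y$ maps onto slot $j$. By (3), its image under $F_{i+1}(0,\cdot)$ contains $[0,\rho_{i+1}]$. It therefore contains an $(i+1)$-branch. On these $2^r$ new branches, the programs $F_i^{\omega_1},\dots,F_i^{\omega_r}$ take all $2^r$ sign patterns.

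Take $F=F_\ell$ and $\rho=\rho_\ell$. Let $R_1,\dots,R_\nu$ be the $\ell r$ programs $F_i^{\omega_b}$ with $i<\ell$ and $b\ge1$. Let the $I_\sigma$ be the nested branches obtained at level $\ell$. Each program has fewer than $2\cdot3^\ell\le2k$ factors. The claims about intermediate values follow by induction from the four displayed values. ∎

### B.3 Proof of Lemma 7

**Choice of weights.** Discard the neurons with $L_i=0$, and keep all cycles. From each remaining neuron on no cycle, keep one edge to a neuron with the same value of $L$. From each cycle with value $L\ge2$, keep one edge to a neuron with value $L-1$. Delete all other edges.

Each remaining neuron $i$ now has a unique *route*, which passes through $L_i$ cycles. Let $V$ sum one neuron from each terminal cycle.

Give every kept edge weight $2$, except that one edge of each cycle $\mathcal C$ gets weight $2\varsigma_{\mathcal C}$, with $\varsigma_{\mathcal C}=\pm1$. For consecutive cycles $\mathcal C,\mathcal C'$ on a route, put
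$$p=\operatorname{lcm}(|\mathcal C|,|\mathcal C'|),\qquad\varsigma=\varsigma_{\mathcal C}^{\,p/|\mathcal C|}\,\varsigma_{\mathcal C'}^{\,p/|\mathcal C'|}.$$
Call $\mathcal C'$ *productive* on that route if $\varsigma=-1$. The first cycle of a route is always productive. Let $A_i$ be the number of productive cycles on the route of $i$, and $A_i=0$ for discarded neurons.

One of the two exponents is odd, so independent uniform signs give $\varsigma=-1$ with probability $1/2$. We can therefore fix signs with $\sum_iA_i\ge\frac12\sum_iL_i$.

Take $W=[\,I\ \ \Theta\,]$, with $\Theta$ chosen below. Given offsets $c_s\in[-2,2]^{d_h}$ with $c_0=0$, and *pulses* $q_s\in\{0,\pm1\}$, use the inputs
$$x_s=(c_s-U\tanh c_{s-1},\ q_se_j).$$
The *deviations* $v_s=Uh_{s-1}+Wx_s-c_s$, with $v_0=0$, obey
$$v_{s+1,i}=\sum_{i'\to i}\operatorname{sgn}(U_{ii'})\,T_{c_{s,i'}}(v_{s,i'})+q_{s+1}\Theta_{ij}.$$
We have $T_c(v)=gv+O(v^2)$, where the *gain* $g=2\operatorname{sech}^2c$ can take any value in $[1/2,2]$. All norm bounds hold as soon as $\|\Theta\|_2\le1$.

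**Registers and damping.** A *register* is a position that moves around a cycle by one edge per step. Its *content* is the deviation at that position times the product of the edge signs traversed so far. Since $T_{-c}(-v)=-T_c(v)$, we can apply any $T_c$ to the content at each step. The content also receives additive inflow from outside its cycle. Different positions on one cycle never feed each other.

Unless stated otherwise, a neuron that carries no register in use has gain $1/2$, and we call it *damped*. While its deviation is small, it passes on at most $0.6$ times its modulus. There are $O_G(n^{d_h})$ walks of length $n$. Summing over walks gives the following bound.

> **(D)** A pulse or an undamped deviation of size $y$ contributes at most $O_G(0.7^ny)$ to the modulus of a damped deviation $n$ steps later. It contributes only to positions that it can reach.

Until the final amplification, the undamped deviations below are $O(\eta)$. By induction on time, (D) keeps the damped ones $O_G(\eta)$, which justifies the smallness condition.

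Put $P=k^{13}$. Every schedule below has fewer than $k^{15}$ steps. We describe five operations. On contents of size $O_G(\rho_0)$, each has error at most $k^{O(1)}\rho_0^2$. Between operations, the inflow into the working register is $O_G(2^{-P/2})$ per step.

*1. Calls from the input.* Let the working register lie on the first cycle of the route of $i$, and give it gain $1$. Time a pulse so that the signal created at $i$ lands on the register, and then wait $P$ steps. Linearization and (D) show that this adds $\pm\varphi_i(\Theta e_j)$ to the content, with error $O_G(P\rho_0^2)$. The sign is chosen by the pulse. The linear functional $\varphi_i$ depends only on the signed graph, and its $i$-th coefficient is nonzero.

A variant of this schedule doubles the $i$-th coefficient and changes no other. If $i$ is on no cycle, give it gain $1$ at the time of the pulse. Otherwise, give the register gain $1/2$ just before the pulse and gain $2$ just after it.

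The differences between the two variants form a nonsingular diagonal matrix. By multilinearity of the determinant, we can choose one variant for each $i$ so that the $\varphi_i$ are linearly independent. Define $\Theta$ by $\varphi_i(\Theta e_j)=\theta_{ij}$, with zero rows for discarded neurons. Its entries are $O_G(\rho_0)$. This implements both calls $v\mapsto v\pm\theta_{ij}$.

*2. Gain maps and their mirrors.* These take $O(k^{12})$ steps, each of which is $2$-Lipschitz. The inflow changes the result by at most $O_G(2^{O(k^{12})-P/2})\le\rho_0^2$.

*3. Rescaling.* A sequence of $O_G(k\log k)$ gains multiplies the content by any factor between $1/3$ and $O_G(\rho_0/\rho)$. We use this only when the initial and final contents are $O_G(\rho_0)$. The quadratic terms then cause a relative error $O_G(\rho_0)$ per step.

*4. Parking.* When a register has finished its work, release the preceding register, if any, so that it becomes damped. Hold the finished register at gain $1$ for $6P$ steps. No further pulses are used, so by (D) its inflow is $O_G(2^{-3P})$ from then on. Next give it gain $1/2$ for $P$ steps, and gain $1$ for $P$ more.

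A content $y$ has now become $2^{-P}y$. All damped deviations are $O_G(2^{-P/2})$, so the next register starts from zero within the allowed error. From the start of parking, the content divided by the product of the gains applied changes by $O_G(\rho_0^2)$ per step. This remains true during the next operation.

*5. Calls from a parked register.* Let the parked register lie on $\mathcal C$. Let $\mathcal C'$ be the next cycle of the route, with $D\ge0$ neurons between them. Choose the working register on $\mathcal C'$ so that some signal leaving the parked register lands on it.

Such meetings recur every $p$ steps. Each transmits $\pm2^{-D}$ times the parked register's content, and the sign is multiplied by $\varsigma$ from one meeting to the next. Hold the working register at gain $1$. Give the parked register gain $2$ for $P$ steps and then gain $1/2$ for $P$ steps, timed so that its peak is transmitted at a meeting. Then hold both registers for $P$ steps. Within the allowed error, this adds $\pm\kappa y$, where
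$$\kappa=2^{-D}\sum_{n\in\mathbb Z}\varsigma^n2^{-p|n|}\in[2^{-D}/3,\ 3].$$
Rescaling by $1/\kappa$ before parking removes this factor. We orient the new register so that its first call is positive. If $\varsigma=-1$, delaying a call by $p$ steps reverses its sign.

Thus a value can always be transferred to the next cycle. A productive cycle can also run any program with that value as its parameter.

**The input $X_{ijab}$.** Follow the route of $i$, with pulses in column $j$. On each of the first $a-1$ productive cycles, run $F$ from zero and rescale by $\rho_0/\rho$. On the $a$-th productive cycle, run $R_b$ from zero. On every other cycle, only transfer the value.

Without errors, the terminal register would hold $R_b(0,\Psi^{a-1}\theta_{ij})$. There are $O_G(k)$ operations. Calls are $O_G(1)$-Lipschitz in the two contents. By Lemmas 5 and 6, gain maps are $3$-Lipschitz within $\rho/2$ of their exact arguments. The $O_G(1)$ rescalings are $O_G(e^{3k\log k})$-Lipschitz. By induction over the operations, the accumulated error is at most
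$$e^{O_G(k\log k)}\rho_0^2=o(\rho).$$
The terminal content therefore has the correct sign and modulus at least $\rho/2$.

Now apply $T_0(v)=2\tanh v$ for at least $P$ steps, and stop when the register is at the neuron read by $V$. Since $T_0(v)\ge1.5\min\{v,1\}$ for $v\ge0$, the content keeps its sign and ends with modulus at least $1$. This register feeds no other position, so all other deviations are $o(1)$. With the last offsets set to zero, the output has modulus at least $\tanh1-o(1)>1/2$.

The output has the desired sign up to a factor $\pm1$ that depends only on the schedule. The network is odd in its input, so negating the sequence corrects this factor if necessary.

The schedule does not depend on the numbers $\theta_{ij}$. Its length is $O_G(kP)<k^{15}$, and we pad it at the beginning with zero inputs. ∎

### B.4 Lower bound in Theorem 3(III)

Let distinct cycles $\mathcal C_1,\mathcal C_2$ share a neuron, and let $p\le d_h^2$ be the least common multiple of their lengths. We may assume that $p/|\mathcal C_1|$ is odd. Give weight $-20$ to one edge of $\mathcal C_1$ that is not in $\mathcal C_2$. Give weight $20$ to the other edges of the two cycles, and zero to all remaining edges.

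Let $\pi,\pi'$ be the periodic walks around the two cycles, started at a common neuron. Over $p$ steps their sign products differ. Hence their sign products differ between some two consecutive meetings. Shift time so that these meetings occur at times $0$ and $n$, where $2\le n\le p$.

For $1<s<n$, no kept edge goes from one walk at time $s-1$ to the other at time $s$. Such an edge would lie in one of the cycles, and would force a meeting at time $s-1$ or $s$.

We define two schedules of length $p$. In a *fold*, the live neurons are $\pi(s)$ for all $s$ and $\pi'(s)$ for $0<s<n$. In a *relay*, only $\pi(s)$ is live. Every other neuron receives bias $60$. In-degrees are at most two, so its state is within $10^{-16}$ of $1$. The biases of the live neurons cancel these constant contributions.

Let $z$ be the initial state of $\pi(0)$. In a fold, add biases that make the two live pre-activations at time $1$ equal to $\pm20(z+\frac12)$ and $\pm20(z-\frac12)$, with the signs of their edges. Suppose $|z|\le1/4$ or $|z|\ge3/4$. The two walks then carry the signs of these numbers with error below $10^{-3}$. With a further bias at time $n$, the pre-activation there is within $1$ of
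$$20\varsigma\big(\operatorname{sgn}(z+\tfrac12)-\operatorname{sgn}(z-\tfrac12)-1\big)$$
for a fixed sign $\varsigma$. So, up to a fixed sign and an error of $0.01$, a fold returns $1$ if $|z|\le1/4$ and $-1$ if $|z|\ge3/4$. In the same sense, a relay returns $\operatorname{sgn}z$ if $|z|\ge1/4$.

Take $W=[\,I\ \ \theta e_{\pi(0)}\ \ 0\,]$ with $|\theta|\le1$, and let $V$ read $\pi(0)$. One step saturates the other neurons and loads $z_0=\tanh\theta$, whose range contains $[-\frac34,\frac34]$. Let $z_j(\theta)$ be the state of $\pi(0)$ after $j$ folds.

Suppose $z_j(I)\supset[-\frac34,\frac34]$ for an interval $I$. Then there are subintervals $I_\pm$ with $z_j(I_\pm)=\pm[\frac14,\frac34]$, and continuity gives $z_{j+1}(I_\pm)\supset[-\frac34,\frac34]$. Every finite sign pattern of $z_0,z_1,\dots$ is therefore attained with all moduli at least $1/4$.

The $j$-th input consists of zero padding, loading, $j$ folds and one relay, for $0\le j<\lfloor(t-1)/p\rfloor$. These inputs are shattered with margin $1/2$, and all norms are at most $100d_h$. ∎

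## C Proofs in Section 5

### C.1 Proof of Theorem 4

Take $U_r=U_h=40$, $W_r=(1,0,0)$ and $W_h=(0,1,\theta)$ with $|\theta|\le1$. Zero inputs preserve $h=0$. From there, the input $(80,0,1)$ loads a value whose range contains $[-\frac34,\frac34]$.

The input $(-20,-80,0)$ sends states with $|h|\le1/4$ above $-0.26$, and states with $|h|\ge3/4$ below $-0.74$. The next input $(80,20,0)$ sends these two groups to within $0.01$ of $1$ and $-1$. These two steps form a fold.

The single input $(80,0,0)$ is a relay. The nested interval argument of Appendix B.4 now shatters the $\lfloor t/2\rfloor$ inputs that use $j$ folds, $2j+2\le t$. ∎

### C.2 Proof of Theorem 5

A triangular wiring has $\varrho(G)\le1$ and $L_i,H\le d$. In Lemma 3, perturb all diagonal entries equally, which preserves the Toeplitz form. Then substitute for the weights their linear expressions in the $3w$ parameters. The degree in each parameter is at most $\exp(O(d\log(2t)\,\Xi_\epsilon))$. The proof of Theorem 2 applies with $N=3w$. ∎
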